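\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{booktabs,tabularx,enumitem,float}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Rec}{Rec}

\title{A $3/8$-Approximation for Non-Monotone Submodular Maximization\\
over Matroid Intersections and Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
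\maketitle

\begin{abstract}
We consider the maximization of a nonnegative submodular set function, not assumed monotone, over the common independent sets of two matroids or over the matchings of a graph. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm with approximation coefficient $3/8-\varepsilon$. This improves the coefficient $1/4-\varepsilon$ of Lee, Sviridenko and Vondr\'ak (2010). The recent advances for one matroid left that bound unchanged because they depend on lossless rounding. Our result follows from a general reduction. Suppose that, for every nonnegative submodular $g$, a local optimum $S$ satisfies $(1+c)g(S)\ge g(S\cup O)+c\,g(S\cap O)$ for all feasible $O$. Then $O_c(\varepsilon^{-2})$ local searches on thinned copies of the objective give the coefficient $[1-(1+\sqrt c)^{-2}]/(1+c)-\varepsilon$, in place of the classical $c/(1+c)^2$. The reduction applies to $k$ matroids and to $k$-exchange systems, with $c$ arbitrarily close to $k-1$. We do not determine the optimal coefficient for two matroids: it lies between $3/8$ and the known upper bound $\beta_*\approx0.4704$.
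\end{abstract}

\section{Introduction}\label{sec:intro}
Assignment problems usually have capacities on two sides, and selecting one more pair can lower the value of an assignment, for instance through interference with pairs already selected. A nonnegative submodular function that need not be monotone models such a value. The intersection of two matroids models the capacities, and bipartite matchings are the basic example.

For a single matroid the problem is now well understood. \citet{al2026} raised the approximation coefficient from the $0.401$ of \citet{bf2024} to $4/9$ and proved the upper bound $\beta_*\approx0.4704$. \citet{ad2026} reached $2\sqrt3-3$, and \citet{chen2026} identified the optimal coefficient $\chi$ as the value of a variational problem. These algorithms optimize the multilinear extension over a polytope and then round without loss.

With two matroids, lossless rounding is impossible. On a cycle with four edges, let $f(S)$ count the perfect matchings that $S$ intersects. Every matching has value at most one, whereas the multilinear extension equals $3/2$ at the all-half fractional matching. To our knowledge, the best coefficient for two matroids has remained the $1/4-\varepsilon$ of \citet{lsv2010}, and the same value, due to \citet{fnsw2011}, has been the best one for matchings in general graphs.

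Our main result is the coefficient $3/8-\varepsilon$ for both problems. It uses only one property of the constraint. We say that a constraint has \emph{load} $c$ if every local optimum $S$ of every nonnegative submodular function $g$ satisfies
\begin{equation}\label{eq:load}
 (1+c)\,g(S)\ge g(S\cup O)+c\,g(S\cap O)
 \qquad\text{for every feasible }O.
\end{equation}
Two matroids and matchings have load arbitrarily close to one. For every $c\ge1$ we attain, up to $\varepsilon$, the coefficient
\begin{equation}\label{eq:profile}
 \alpha(c)=\frac{1-\theta}{1+c},
 \qquad\text{where }\theta=\frac1{(1+\sqrt c)^2},
\end{equation}
so that $\alpha(1)=3/8$. The earlier coefficient $c/(1+c)^2$ has the same form with $1/(1+c)$ in place of $\theta$, and the monotone coefficient $1/(1+c)$ corresponds to $\theta=0$. For two matroids, the loss caused by non-monotonicity is therefore halved. Table~\ref{tab:results} lists the bounds. The new coefficient closes more than half of the gap between $1/4$ and $\beta_*$, but we have no matching upper bound.

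\paragraph{Technical novelty in the comparison.}
The obstacle in \eqref{eq:load} is that the elements of $S\setminus O$ can destroy the value of $S\cup O$. We weaken their effect by giving each element a level $r_i\in[0,1]$ and running local search on a thinned objective, in which a selected element $i$ is present with probability $r_i$. Thinning also weakens the elements of $O$. We restore those that lie in the local optimum by optimizing over the interval between each thinned set and the whole local optimum. Weighted double greedy does this with the factor $1+c+1/(4c)$, which is also the factor in the comparison of \citet{al2026}. Its guarantee contains the values at both endpoints of the interval, and both endpoints are layers of the thinned objective. Integrating over the layers cancels the excess $1/(4c)$ exactly. Thus we can use an approximation algorithm on the intervals at no cost in the final bound.

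\paragraph{Technical novelty in choosing the levels.}
The levels must be fixed before the local optimum is known, and the local optimum can respond to them arbitrarily. We treat this as an online problem. The comparison is linear in two numbers for each element: a \emph{credit}, which counts if the element is in $O$, and an \emph{exposure}, which counts otherwise. One projected update per element keeps the average credit at least $1-o(1)$ and the average exposure at most $\theta+o(1)$ on every sequence of local optima. The rule does not need to know which elements belong to $O$, and the number of rounds is independent of the size of the ground set.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=3pt]
\item \textbf{A comparison for thinned objectives.}
Lemma~\ref{lem:comparison} bounds the value recovered from any set in terms of its violation of \eqref{eq:load} and the credits and exposures of the elements. Lemma~\ref{lem:online} controls the credits and exposures online.
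\item \textbf{Achievability for every load.}
Theorem~\ref{thm:main} gives a deterministic algorithm with coefficient $\alpha(c)-\varepsilon$.
\item \textbf{Matroid intersections and exchange systems.}
Corollary~\ref{cor:applications} gives $3/8-\varepsilon$ for two matroids and for matchings, and $\alpha(k-1)-\varepsilon$ for $k$ matroids and for $k$-exchange systems. Proposition~\ref{prop:transfer} shows that a coefficient above $4/9$ for two matroids would give one above $1/2$ for monotone objectives.
\end{enumerate}

\begin{table}[H]
\centering\small
\begin{tabularx}{\textwidth}{@{}lllX@{}}
\toprule
Constraint & Earlier & Corollary~\ref{cor:applications} & Source of the earlier coefficient\\
\midrule
Two matroids & $1/4$ & $3/8$ & \citet{lsv2010}\\
Matchings, $2$-exchange systems & $1/4$ & $3/8$ & \citet{fnsw2011}\\
Three matroids & $2/9$ & $\alpha(2)>0.276$ & \citet{lsv2010}\\
$k$-exchange systems & $(k-1)/k^2$ & $\alpha(k-1)$ & \citet{fnsw2011}\\
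\bottomrule
\end{tabularx}
\caption{Coefficients for nonnegative submodular objectives, each up to an arbitrarily small $\varepsilon$.}\label{tab:results}
\end{table}

\section{Related Work}\label{sec:related}
\paragraph{Local search.}
\citet{lmns2010} proved \eqref{eq:load} for $k$ matroids with $c=k$. \citet{lsv2010} lowered the load to $k-1+\varepsilon$ by exchanging along alternating paths, and \citet{fnsw2011} did the same for $k$-exchange systems. All three handle non-monotone objectives by computing several disjoint local optima. \citet{grst2010} and \citet{fhk2017} combine disjoint greedy solutions with unconstrained maximization inside each solution. Our algorithm belongs to this family of repeated methods, with gradual and reversible thinning in place of deletion. For large $k$, \citet{fw2026} obtain the factor $0.819k+O(k^{2/3})$ for $k$ matroids, which is asymptotically better than $1/\alpha(k-1)$. Our improvement for matroids therefore concerns small $k$.

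\paragraph{Relaxation and rounding.}
Contention resolution rounds fractional points under several matroids with a constant loss \citep{cvz2014}. For bipartite matchings, the optimal monotone scheme keeps a fraction of about $0.476$ \citep{bz2022}. Its product with $\chi$ is below $1/4$.

\paragraph{Tools.}
Double greedy is due to \citet{bfns2015}. Guarantees for it with unequal weights on the two endpoints appear in \citet{qi2022} and \citet{bf2024}, and the derandomization that we use is that of \citet{bf2018}. The thinned objective is a restriction of the extension of \citet{lovasz1983}. The principle that a random set with small marginals can destroy only a small part of a nonnegative submodular value goes back to \citet{fmv2011} and \citet{bfns2014}. The choice of levels is an approachability problem in the sense of \citet{blackwell1956}, and we analyze it with the squared-distance argument of \citet{zinkevich2003}.

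\section{Problem Definition and Background}\label{sec:background}

\subsection{Objectives and feasible families}
Let $N$ be a ground set of size $n\ge1$. The objective $f:2^N\to\R_{\ge0}$ is submodular, that is, $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq N$. The feasible family $\I\subseteq2^N$ is nonempty and closed under taking subsets. Algorithms access $f$ by value queries on arbitrary subsets and $\I$ by membership queries. Running times count these queries and arithmetic operations. We write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, and $w(S)=\sum_{i\in S}w_i$ for $w\in\R^N$.

Let $\OPT=\max_{S\in\I}f(S)$, and let $\sigma$ be the largest value of a feasible set with at most one element. Submodularity and $f(\varnothing)\ge0$ give $f(S)\le\sum_{i\in S}f(\{i\})$ for nonempty $S$, so
\begin{equation}\label{eq:scale}
 \sigma\le\OPT\le n\sigma.
\end{equation}
If $\sigma=0$, the empty set is optimal. We therefore assume $\sigma>0$.

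\subsection{Local optima and their load}
A set $S\in\I$ is an \emph{$s$-local optimum} of a set function $g$ if $g(S')\le g(S)$ for every $S'\in\I$ with $|S'\triangle S|\le s$.

\begin{definition}[Load]\label{def:load}
The family $\I$ has load $c$ at radius $s$ if \eqref{eq:load} holds for every nonnegative submodular $g:2^N\to\R_{\ge0}$, every $s$-local optimum $S$ of $g$, and every $O\in\I$.
\end{definition}

In Sections~\ref{sec:structure}--\ref{sec:offline} we fix $c\ge1$, take $\theta$ from \eqref{eq:profile}, and set
\[
 \mu=\frac1{4c},\qquad \tau=\frac1{(2c+1)^2}.
\]
Since $1+c+\mu=(2c+1)^2/(4c)$, $1-\tau=4c(1+c)/(2c+1)^2$, and $\sqrt c\le2c$, we have
\begin{equation}\label{eq:constants}
 (1-\tau)(1+c+\mu)=1+c,\qquad
 (1-\tau)\mu=\tau(1+c),\qquad
 \tau\le\theta.
\end{equation}

\subsection{Thinned objectives}
For a vector of levels $r\in[0,1]^N$, define the layers and the thinned objective by
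\begin{equation}\label{eq:thinning}
 N_\lambda=\{i\in N:r_i>\lambda\}\quad(0\le\lambda<1),\qquad
 f_r(S)=\int_0^1f(S\cap N_\lambda)\,d\lambda.
\end{equation}
Each function $S\mapsto f(S\cap N_\lambda)$ is nonnegative and submodular, and hence so is $f_r$. There are at most $n+1$ distinct layers, so $n+1$ queries to $f$ give a value of $f_r$ exactly. Subsets of feasible sets are feasible, so $f_r(S)\le\OPT$ for $S\in\I$.

\section{Structural Results}\label{sec:structure}
This section recovers a valuable subset from an arbitrary set $R$ and compares it with an arbitrary set $O$. Feasibility plays no role here.

\subsection{Optimization over an interval}
The first lemma is the weighted double-greedy guarantee credited in Section~\ref{sec:related}. We prove the deterministic form that we need.

\begin{lemma}[Weighted double greedy]\label{lem:interval}
Given $A\subseteq R\subseteq N$, a deterministic polynomial-time algorithm with $O(n^2)$ value queries returns a set $Y(A,R)\subseteq R$ such that
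\begin{equation}\label{eq:interval}
 (1+c+\mu)\,f(Y(A,R))\ge f(Z)+c\,f(A)+\mu\,f(R)
 \qquad(A\subseteq Z\subseteq R).
\end{equation}
\end{lemma}
\begin{proof}
We maintain an explicit distribution on pairs $L\subseteq U$, where $U\setminus L$ is the set of unprocessed elements of $R\setminus A$. Initially $(L,U)=(A,R)$. To process $i$, we choose a number $z\in[0,1]$ for each pair in the support. The pair becomes $(L+i,U)$ with probability $z$ and $(L,U-i)$ otherwise. Put
\[
 u=f(L+i)-f(L),\qquad v=f(U-i)-f(U),\qquad G=czu+\mu(1-z)v.
\]
Submodularity gives $u+v\ge0$. We require
\begin{equation}\label{eq:two-constraints}
 \E[(1-z)u]\le\E G,\qquad \E[zv]\le\E G.
\end{equation}
Both inequalities can be satisfied pair by pair. If $u\le0$, take $z=0$, so that $G=\mu v\ge0$. If $u>0\ge v$, take $z=1$, so that $G=cu>0$. In these two cases $(1-z)u\le0$ and $zv\le0$. If $u,v>0$, take $z=u/(u+v)$. Then $4c\mu=1$ gives
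\[
 (1-z)u=zv=\frac{uv}{u+v}\le\frac{cu^2+\mu v^2}{u+v}=G.
\]

The two slacks in \eqref{eq:two-constraints} are affine functions of the numbers $z$. While three of these numbers are fractional, we move them in a nonzero direction that preserves both slacks until one reaches $0$ or $1$. At most two remain fractional. Thus the support grows by at most two in each step and never exceeds $2n+1$ pairs.

Fix $Z$, and associate with each pair the set $H=(Z\cup L)\cap U$, so that $L\subseteq H\subseteq U$. If $i\in Z$, then $H$ changes only when $i$ leaves $U$, and $f(H)-f(H-i)\le u$ because $L\subseteq H-i$. If $i\notin Z$, then $H$ changes only when $i$ enters $L$, and $f(H)-f(H+i)\le v$ because $H\subseteq U-i$. The expected increase of $cf(L)+\mu f(U)$ is $\E G$. By \eqref{eq:two-constraints}, the quantity
\[
 \E\bigl[f(H)+cf(L)+\mu f(U)\bigr]
\]
never decreases. It starts at the right side of \eqref{eq:interval}, and at the end $L=H=U$. Return the best set in the final support, which does not depend on $Z$.
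\end{proof}

\subsection{The comparison}
For $R\subseteq N$ and $r\in[\tau,1]^N$, let $\Rec(R,r)$ be a set of largest value among
\[
 Y(R\cap N_\lambda,\,R),\qquad \tau\le\lambda<1.
\]
It is a subset of $R$ and requires at most $n+1$ applications of Lemma~\ref{lem:interval}. For $O\subseteq N$, the violation of \eqref{eq:load} by the thinned objective is
\begin{equation}\label{eq:violation}
 D_r(R,O)=f_r(R\cup O)+c\,f_r(R\cap O)-(1+c)f_r(R).
\end{equation}
Consider an element of level $\rho$, and let $b\in\{0,1\}$ indicate its membership in $R$. Its \emph{exposure} is $b\rho$, and its \emph{credit} is
\begin{equation}\label{eq:credit}
 \kappa(b,\rho)=
 \begin{cases}
  \rho,&b=0,\\
  1+c\rho,&b=1.
 \end{cases}
\end{equation}

\begin{lemma}[Comparison with every set]\label{lem:comparison}
Let $w\in\R^N$ satisfy $f(X)\ge f(\varnothing)+w(X)$ for all $X\subseteq N$. Let $r\in[\tau,1]^N$ and $R,O\subseteq N$, and let $b$ be the indicator vector of $R$. Then
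\begin{equation}\label{eq:comparison}
 (1+c)f(\Rec(R,r))+D_r(R,O)
 \ge(1+c)f(\varnothing)+\sum_{i\in O}w_i\,\kappa(b_i,r_i)+\sum_{j\notin O}w_j\,b_jr_j.
\end{equation}
\end{lemma}
\begin{proof}
Write $V=f(\Rec(R,r))$. For $0\le\lambda<1$, define
\[
 A_\lambda=R\cap N_\lambda,\qquad
 B_\lambda=(R\cup O)\cap N_\lambda,\qquad
 Z_\lambda=A_\lambda\cup(R\cap O),\qquad
 W_\lambda=B_\lambda\cup(R\cap O).
\]
For $\lambda\ge\tau$, the inclusions $A_\lambda\subseteq Z_\lambda\subseteq R$ and Lemma~\ref{lem:interval} give
\[
 f(Z_\lambda)+cf(A_\lambda)\le(1+c+\mu)V-\mu f(R).
\]
For $\lambda<\tau$ we have $N_\lambda=N$, so $A_\lambda=Z_\lambda=R$ and the left side equals $(1+c)f(R)$. Integrate over both ranges. By \eqref{eq:constants}, the two multiples of $f(R)$ cancel, and
\begin{equation}\label{eq:cancellation}
 \int_0^1\bigl[f(Z_\lambda)+cf(A_\lambda)\bigr]\,d\lambda\le(1+c)V.
\end{equation}

We have $B_\lambda\cup Z_\lambda=W_\lambda$. We also have $B_\lambda\cap Z_\lambda=A_\lambda$, because both sets contain $A_\lambda$, while $B_\lambda\subseteq N_\lambda$ and $Z_\lambda\subseteq R$. Submodularity therefore gives
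\[
 f(Z_\lambda)\ge f(W_\lambda)+f(A_\lambda)-f(B_\lambda).
\]
The integrals of $f(A_\lambda)$ and $f(B_\lambda)$ are $f_r(R)$ and $f_r(R\cup O)$. Substituting into \eqref{eq:cancellation} and adding \eqref{eq:violation} yields
\begin{equation}\label{eq:set-comparison}
 (1+c)V+D_r(R,O)\ge\int_0^1\bigl[f(W_\lambda)+c\,f(R\cap O\cap N_\lambda)\bigr]\,d\lambda.
\end{equation}

Now bound each value $f(X)$ on the right by $f(\varnothing)+w(X)$ and collect the coefficient of $w_i$. An element of $R\cap O$ lies in every $W_\lambda$, and it lies in $R\cap O\cap N_\lambda$ when $\lambda<r_i$. Its coefficient is $1+cr_i$. An element of $O\setminus R$ or of $R\setminus O$ lies in $W_\lambda$ when $\lambda<r_i$ and never lies in the second set. Its coefficient is $r_i$. The remaining elements lie in neither set. These are the coefficients in \eqref{eq:comparison}.
\end{proof}

\section{Online Selection of the Levels}\label{sec:online}
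We want the elements of an optimal set to have large credit and all other elements to have small exposure. Since the optimal set is unknown, we enforce both requirements for every element, on average over $T$ rounds. In round $t$ an element commits to a level $\rho_t$ and then learns a bit $b_t$, which tells whether local search selected it.

\begin{lemma}[Credit and exposure]\label{lem:online}
Let $0<\eta\le1$ and $b_1,\ldots,b_T\in\{0,1\}$. Define
\begin{equation}\label{eq:update}
 \rho_1=1,\qquad \rho_{t+1}=\min\{1,\ \rho_t+\eta(\theta-b_t\rho_t)\}.
\end{equation}
Then $\theta\le\rho_t\le1$ for all $t$, and
\begin{equation}\label{eq:online-bounds}
 \frac1T\sum_{t=1}^Tb_t\rho_t\le\theta+\frac1{\eta T},\qquad
 \frac1T\sum_{t=1}^T\kappa(b_t,\rho_t)\ge1-\frac\eta{2\theta}.
\end{equation}
\end{lemma}
\begin{proof}
If $b_t=0$, the level does not decrease. If $b_t=1$, the new level is a convex combination of $\rho_t$ and $\theta$. Hence the levels remain in $[\theta,1]$. The update also gives $\eta(b_t\rho_t-\theta)\le\rho_t-\rho_{t+1}$, and summing over $t$ proves the first bound.

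For the second bound, we claim that
\begin{equation}\label{eq:scalar}
 (1-\rho)(\theta-b\rho)\ge\theta\,[1-\kappa(b,\rho)]
 \qquad(b\in\{0,1\},\ 0\le\rho\le1).
\end{equation}
For $b=0$ the two sides are equal. For $b=1$, the definition of $\theta$ gives $c\theta=(1-\sqrt\theta)^2$, so the left side minus the right side is
\[
 (1-\rho)(\theta-\rho)+c\theta\rho
 =\rho^2-(1+\theta-c\theta)\rho+\theta
 =(\rho-\sqrt\theta)^2\ge0.
\]
Truncation at one does not increase the distance to one, and $|\theta-b_t\rho_t|\le1$. Therefore \eqref{eq:scalar} gives
\begin{align*}
 (1-\rho_{t+1})^2
 &\le(1-\rho_t)^2-2\eta(1-\rho_t)(\theta-b_t\rho_t)+\eta^2\\
 &\le(1-\rho_t)^2-2\eta\theta\,[1-\kappa(b_t,\rho_t)]+\eta^2.
\end{align*}
Summing over $t$ and using $\rho_1=1$, we obtain $2\eta\theta\sum_t[1-\kappa(b_t,\rho_t)]\le\eta^2T$. This is the second bound.
\end{proof}

The lemma holds for every sequence of bits. In particular, $b_t$ may depend on the current levels of all elements.

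\begin{remark}[Where $3/8$ comes from]
Let $c=1$. The critical element is selected in half of the rounds and has level $1/2$. Its average credit is $\frac12\cdot\frac12+\frac12\cdot\frac32=1$, and its average exposure is $1/4$. Such elements can cost a quarter of the optimum on the right side of \eqref{eq:comparison}. Dividing the remaining $3/4$ by $1+c=2$ gives $3/8$.
\end{remark}

\section{Offline Achievability}\label{sec:offline}
We first show that an approximate local optimum has small violation.

\begin{lemma}[Approximate local search]\label{lem:search}
Suppose $\I$ has load $c$ at radius $s$. Given $r\in[0,1]^N$ and $0<\varepsilon<1$, one can find deterministically, in time $(n+1)^{s+O(1)}/\varepsilon$, a set $R\in\I$ with
\begin{equation}\label{eq:search}
 D_r(R,O)\le(1+c)\frac\varepsilon2\OPT\qquad(O\in\I).
\end{equation}
\end{lemma}
\begin{proof}
Put $\gamma=\varepsilon\sigma/(2n)$. Start from $R=\varnothing$. While there is $R'\in\I$ with $|R'\triangle R|\le s$ and $f_r(R')>f_r(R)+\gamma$, replace $R$ by $R'$. By \eqref{eq:scale}, the values of $f_r$ on $\I$ lie in $[0,n\sigma]$, so there are at most $2n^2/\varepsilon$ replacements.

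For the final set $R$, define $g(X)=f_r(X)+\gamma(n-|X\triangle R|)$. The added term is modular and nonnegative, so $g$ is nonnegative and submodular. Every $X\ne R$ loses at least $\gamma$ in this term relative to $R$. Hence $R$ is an $s$-local optimum of $g$, and Definition~\ref{def:load} gives
\[
 (1+c)\bigl[f_r(R)+\gamma n\bigr]\ge g(R\cup O)+c\,g(R\cap O)\ge f_r(R\cup O)+c\,f_r(R\cap O).
\]
Since $\gamma n\le\varepsilon\OPT/2$, this proves \eqref{eq:search}.
\end{proof}

\begin{algorithm}[H]
\caption{Local search with online thinning}\label{alg:main}
\smallskip
\textbf{Input:} $f$, a family $\I$ with load $c\ge1$ at radius $s$, and $0<\varepsilon<1$.

\textbf{Initialize:} $m=\lceil(1+1/(2\theta))/\varepsilon\rceil$, $\eta=1/m$, $T=m^2$, and $r^1_i=1$ for all $i\in N$.

\textbf{For $t=1,\ldots,T$:}
\begin{enumerate}[leftmargin=2em,itemsep=2pt,topsep=3pt]
\item Apply Lemma~\ref{lem:search} to $r^t$ to obtain $R_t\in\I$, with indicator vector $b^t$.
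\item Compute $Y_t=\Rec(R_t,r^t)$.
\item Set $r^{t+1}_i=\min\{1,\ r^t_i+\eta(\theta-b^t_ir^t_i)\}$ for every $i\in N$.
\end{enumerate}
\textbf{Return} a set $Y$ of largest value among $Y_1,\ldots,Y_T$.
\smallskip
\end{algorithm}

\begin{theorem}[Approximation from bounded load]\label{thm:main}
Let $f$ be nonnegative and submodular, and let $\I$ have load $c\ge1$ at radius $s$. Algorithm~\ref{alg:main} is deterministic, performs $O(c^2/\varepsilon^2)$ local searches, and runs in time $(n+1)^{s+O(1)}c^2/\varepsilon^3$. It returns $Y\in\I$ with
\begin{equation}\label{eq:main}
 f(Y)\ge\bigl(\alpha(c)-\varepsilon\bigr)\OPT+\frac c{1+c}\,f(\varnothing).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:online} and \eqref{eq:constants}, every $r^t$ lies in $[\tau,1]^N$, so $Y_t$ is defined. It is feasible because $Y_t\subseteq R_t$. The running time follows from $1/\theta\le4c$ and Lemmas~\ref{lem:interval} and~\ref{lem:search}.

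Denote the average credit and the average exposure of element $i$ by
\[
 q_i=\frac1T\sum_{t=1}^T\kappa(b^t_i,r^t_i),\qquad
 p_i=\frac1T\sum_{t=1}^Tb^t_ir^t_i.
\]
Lemma~\ref{lem:online} gives, for every $i\in N$,
\begin{equation}\label{eq:averages}
 q_i\ge1-\frac1{2\theta m},\qquad 0\le p_i\le\theta+\frac1m.
\end{equation}

Let $O\in\I$ be optimal. Order the ground set so that $O$ comes first, followed by the other elements $j_1,\ldots,j_h$ with $p_{j_1}\ge\cdots\ge p_{j_h}$. Let $w_i$ be the marginal value of $i$ with respect to its predecessors. By Lemma~\ref{lem:greedy}, $f(X)\ge f(\varnothing)+w(X)$ for all $X$, with equality on prefixes. Apply Lemma~\ref{lem:comparison} with this one vector $w$ in every round, average over the rounds, and use \eqref{eq:search}. This gives
\begin{equation}\label{eq:averaged}
 (1+c)\Bigl[f(Y)+\frac\varepsilon2\OPT\Bigr]
 \ge(1+c)f(\varnothing)+\sum_{i\in O}w_iq_i+\sum_{j\notin O}w_jp_j.
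\end{equation}

For $i\in O$, submodularity gives $w_i\ge f(O)-f(O-i)$. This difference is nonnegative because $O-i$ is feasible and $O$ is optimal. Since $w(O)=\OPT-f(\varnothing)$ and $f(\varnothing)\ge0$, the first bound in \eqref{eq:averages} gives
\begin{equation}\label{eq:credit-sum}
 \sum_{i\in O}w_iq_i\ge\Bigl(1-\frac1{2\theta m}\Bigr)\OPT-f(\varnothing).
\end{equation}

For the other elements, write $O_l=O\cup\{j_1,\ldots,j_l\}$ and $p_{j_{h+1}}=0$. Summation by parts gives
\begin{equation}\label{eq:exposure-sum}
 \sum_{j\notin O}w_jp_j
 =\sum_{l=1}^h\bigl(p_{j_l}-p_{j_{l+1}}\bigr)\bigl[f(O_l)-f(O)\bigr]
 \ge-\Bigl(\theta+\frac1m\Bigr)\OPT.
\end{equation}
The inequality holds because $f(O_l)\ge0$, and because the differences $p_{j_l}-p_{j_{l+1}}$ are nonnegative with sum at most $\theta+1/m$.

By the choice of $m$, we have $1/(2\theta m)+1/m\le\varepsilon$. Substituting \eqref{eq:credit-sum} and \eqref{eq:exposure-sum} into \eqref{eq:averaged} therefore gives
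\[
 (1+c)\Bigl[f(Y)+\frac\varepsilon2\OPT\Bigr]\ge(1-\theta-\varepsilon)\OPT+c\,f(\varnothing).
\]
Dividing by $1+c\ge2$ proves \eqref{eq:main}.
\end{proof}

\section{Matroid Intersections and Exchange Systems}\label{sec:applications}

\subsection{Achievable coefficients}
For matroids we use the following published result. The exchanges considered by its authors all lie in the neighborhood stated here.

\begin{lemma}[{\citealp[Lemma~3.1]{lsv2010}}]\label{lem:lsv}
Let $k\ge2$ and $p\ge1$ be integers, let $\I$ consist of the common independent sets of $k$ matroids, and let $g$ be nonnegative and submodular. Suppose that $S\in\I$ satisfies $g(S')\le g(S)$ for all $S'\in\I$ with $|S'\setminus S|\le2p$ and $|S\setminus S'|\le2kp$. Then, for every $O\in\I$,
\[
 \Bigl(k+\frac1p\Bigr)g(S)\ge g(S\cup O)+\Bigl(k-1+\frac1p\Bigr)g(S\cap O).
\]
\end{lemma}
Thus $k$ matroids have load $k-1+1/p$ at radius $2p(k+1)$.

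Following \citet{fnsw2011}, a down-closed family $\I$ is a \emph{$k$-exchange system} if, for all $S,O\in\I$, there are sets $C_o\subseteq S\setminus O$, indexed by $o\in O\setminus S$, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Each $C_o$ has at most $k$ elements, and each element lies in at most $k$ of the sets $C_o$.
\item For every $P\subseteq O\setminus S$, the set $\bigl(S\setminus\bigcup_{o\in P}C_o\bigr)\cup P$ belongs to $\I$.
\end{enumerate}
The matchings of any graph form a $2$-exchange system: let $C_o$ contain the edges of $S$ that meet $o$. In the same way, packings of sets of size at most $k$ form a $k$-exchange system. Lemma~\ref{lem:exchange} in Appendix~\ref{app:exchange} shows that these systems also have load $k-1+1/p$, at radius $p(k+1)$.

\begin{corollary}[Matroid intersections and exchange systems]\label{cor:applications}
Fix $k\ge2$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm with coefficient $\alpha(k-1)-\varepsilon$ for maximizing a nonnegative submodular function over the common independent sets of $k$ matroids, or over a $k$-exchange system. For two matroids and for matchings in general graphs, the coefficient is $3/8-\varepsilon$.
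\end{corollary}
\begin{proof}
By continuity of $\alpha$, there is an integer $p$, depending only on $k$ and $\varepsilon$, with $\alpha(k-1+1/p)\ge\alpha(k-1)-\varepsilon/2$. Apply Theorem~\ref{thm:main} with $c=k-1+1/p$, radius $2p(k+1)$, and accuracy $\varepsilon/2$.
\end{proof}

\subsection{The remaining interval}
One of the two matroids may be free, so the upper bounds for one matroid apply \citep{al2026,chen2026}. The best polynomial-time coefficient for two matroids therefore lies in $[3/8,\chi]$, where $\chi\le\beta_*$. The part of this interval above $4/9$ is tied to the monotone problem, for which \citet{lsv2010} give $1/2-\varepsilon$. The next proposition is an offline form of a transfer that \citet{hmm2026} prove for streaming algorithms. The idea of attaching a hidden cut to a monotone instance is theirs.

\begin{proposition}[Transfer to monotone objectives]\label{prop:transfer}
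Suppose a randomized polynomial-time algorithm has expected coefficient $a>4/9$ for nonnegative submodular objectives over two matroids, and put $\Delta=\frac32(a-\frac49)$. Then, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm has expected coefficient $1/2+\Delta-\varepsilon$ for nonnegative monotone submodular objectives over two matroids.
\end{proposition}
\begin{proof}
Let $g$ be a monotone objective with optimum $G>0$, and fix $0<\delta<\Delta/5$. By \eqref{eq:scale}, after trying polynomially many values we may assume that we know $\gamma\in[(1-\delta)G,G]$. Add $2m$ elements that are coloops of both matroids, and split them uniformly at random into two halves of size $m$. For a set $X$, let $u$ and $v$ be the fractions of the two halves that lie in $X$. Put
\[
 z=\min\Bigl\{1,\frac{g(X\cap N)}\gamma\Bigr\},\quad
 q=\frac{u+v}2,\quad d=\frac{u-v}2,\quad
 \psi(d)=\operatorname{sign}(d)\max\{|d|-\delta,0\}.
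\]
With $P=q^2-\psi(d)^2$, define
\[
 f=\tfrac23\bigl[q-P+z(1-P)\bigr],\qquad
 f_0=\tfrac23\bigl[q-q^2+z(1-q^2)\bigr].
\]

The partial derivatives of $P$ in $u$ and $v$ are $q-\psi(d)$ and $q+\psi(d)$. They are nonnegative because $|\psi(d)|\le q$, and they are nondecreasing in $u$ and $v$ because $\psi$ is $1$-Lipschitz. Thus $P$ is a monotone supermodular set function, and $0\le P\le q^2\le q\le1$. The function $z$ is monotone and submodular. The marginal value of $z(1-P)$ is $1-P$ times a marginal of $z$ for an old element, and $-z$ times a marginal of $P$ for a new one. Both are nonincreasing in $X$. Hence $f$ is submodular with $0\le f\le4/3$, and the same holds for $f_0$. An optimum of $g$ together with one half is feasible and has $z=1$, $q=1/2$, and $P\le\delta$. The optimum of $f$ is therefore at least $1-4\delta/3$.

Run the assumed algorithm on $f_0$, which does not depend on the split, and let $X$ be its output. For a fixed set, the inequality of \citet{hoeffding1963} for sampling without replacement gives $\Pr\{|d|>\delta\}\le2e^{-2\delta^2m}$. For a suitable $m=O_\delta(n)$, a union bound shows that, with probability at least $1-\delta$, all queries and the output have $|d|\le\delta$. On this event the run on $f$ is identical and $f(X)=f_0(X)$. Hence
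\[
 \E f_0(X)\ge a(1-4\delta/3)-4\delta/3\ge a-8\delta/3.
\]
On the other hand,
\[
 f_0=\tfrac49-\bigl(q-\tfrac13\bigr)^2+\tfrac23\bigl(z-\tfrac12\bigr)(1-q^2)
 \le\tfrac49+\tfrac23\max\bigl\{z-\tfrac12,0\bigr\}.
\]
It follows that $\E\max\{z-1/2,0\}\ge\Delta-4\delta$ at the output, so $z\ge1/2+\Delta-5\delta$ with probability at least $\delta$. Among $\lceil\delta^{-1}\ln\delta^{-1}\rceil$ independent runs, the best set $X\cap N$ has expected value at least $(1-\delta)^2(1/2+\Delta-5\delta)G$. Taking $\delta$ small completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The local-optimality inequality \eqref{eq:load} yields the coefficient $\alpha(c)$ for non-monotone objectives, without a fractional relaxation or a rounding step. Optimization over intervals restores the optimal elements that thinning removes from a local optimum, and an online rule limits the damage caused by the other elements. For two matroids and for matchings, this raises the coefficient from $1/4$ to $3/8$ with a deterministic algorithm.

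The optimal coefficient for these constraints is still unknown. In particular, we do not know whether $4/9$ is attainable. Algorithm~\ref{alg:main} also queries the objective before it chooses a set, so it does not give a regret bound in the online model of \citet{al2026}.

\appendix
\section{A Standard Modular Lower Bound}\label{app:greedy}
The following fact is due to \citet{edmonds1970}.

\begin{lemma}[Greedy lower bound]\label{lem:greedy}
Let $g$ be submodular on $\{e_1,\ldots,e_n\}$. Put $E_l=\{e_1,\ldots,e_l\}$ and $w_{e_l}=g(E_l)-g(E_{l-1})$. Then $g(X)\ge g(\varnothing)+w(X)$ for every $X$, with equality when $X=E_l$.
\end{lemma}
\begin{proof}
Insert the elements of $X$ in the given order. When $e_l$ is inserted, the current set is contained in $E_{l-1}$, so its marginal value is at least $w_{e_l}$. For a prefix, the current set equals $E_{l-1}$.
\end{proof}

\section{The Load of an Exchange System}\label{app:exchange}
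The bound below is due to \citet{fnsw2011}. We give a proof in the form required by Definition~\ref{def:load}.

\begin{lemma}\label{lem:exchange}
For integers $k\ge2$ and $p\ge1$, every $k$-exchange system has load $k-1+1/p$ at radius $p(k+1)$.
\end{lemma}
\begin{proof}
Let $S$ be a $p(k+1)$-local optimum of $g$, and let $O\in\I$. Join each $o\in O\setminus S$ to the elements of $C_o$. This bipartite graph has maximum degree at most $k$, so it has a proper edge coloring with $k$ colors. The first two colors form a spanning subgraph whose components are paths, possibly trivial, and cycles.

In each component, list the vertices of $O\setminus S$ in their order along it as $o_1,\ldots,o_h$, and form the following sets.
\begin{itemize}[itemsep=1pt]
\item For a path, take $\{o_l:j\le l<j+p,\ 1\le l\le h\}$ for $j=2-p,\ldots,h$.
\item For a cycle with $h>p$, take the $h$ cyclic intervals of length $p$.
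\item For a cycle with $h\le p$, take $p$ copies of the whole list.
\end{itemize}
Call the resulting sets $P_1,P_2,\ldots$, and put $D_j=\bigcup_{o\in P_j}C_o$. Each $o\in O\setminus S$ lies in exactly $p$ of the sets $P_j$. The neighbors of an element of $S\setminus O$ in the first two colors are consecutive in their list, so together they meet at most $p+1$ of the sets $P_j$. Each of its at most $k-2$ other neighbors lies in $p$ of them. The element therefore lies in at most $\ell=(k-1)p+1$ of the sets $D_j$. Add pairs $(P_j,D_j)=(\varnothing,\{e\})$ until every $e\in S\setminus O$ lies in exactly $\ell$ of them.

Each set $(S\setminus D_j)\cup P_j$ is feasible and within distance $p(k+1)$ of $S$. Its union with $S$ is $S\cup P_j$, and its intersection with $S$ is $S\setminus D_j$. Submodularity and local optimality give
\begin{equation}\label{eq:one-exchange}
 g(S\cup P_j)-g(S)\le g(S)-g(S\setminus D_j).
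\end{equation}
Order the ground set so that it begins with $S\cap O$, then $S\setminus O$, then $O\setminus S$, and let $w$ be the vector of Lemma~\ref{lem:greedy}. Since $S$ is a prefix, the left side of \eqref{eq:one-exchange} is at least $w(P_j)$ and the right side is at most $w(D_j)$. Summing over $j$ gives $p\,w(O\setminus S)\le\ell\,w(S\setminus O)$. The sets $S\cap O$ and $S\cup O$ are also prefixes, so this reads
\[
 p\,[g(S\cup O)-g(S)]\le\ell\,[g(S)-g(S\cap O)].
\]
This is \eqref{eq:load} with $c=\ell/p=k-1+1/p$.
\end{proof}

\end{document}
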